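# Complexity Thresholds for Multichannel Locally Monotonic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regression of a signal with $d$ channels and $N$ samples under the constraint that, in every window of $\alpha$ samples, all channels are nondecreasing or all are nonincreasing. For least absolute error, quantization followed by dynamic programming solves the problem in $O(\alpha dN^{d+1})$ operations. We show that for fixed $\alpha\ge4$ and $d\ge6$ the exponent cannot be brought below $d-4$ unless the strong exponential time hypothesis fails. When $d$ is part of the input, the problem is NP-hard for every fixed $\alpha\ge4$. For least squares, both lower bounds hold from $\alpha=3$ on. All remaining degrees admit exact algorithms that are polynomial in both $N$ and $d$. Thus, at degree three, least absolute error regression is tractable while least squares regression is NP-hard. Regression with a prescribed maximum number of common peaks is polynomial under both criteria.**

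***Index Terms*—Computational complexity, dynamic programming, locally monotonic, lower bounds, multichannel filtering, oligomodal, regression under order constraints.**

## I. INTRODUCTION

Let $Y\in\mathbb R^{d\times N}$ be a signal with channels $y_1,\dots,y_d\in\mathbb R^N$. We consider the problem of finding $X$, with channels $x_1,\dots,x_d$, to

$$
\text{minimize: }\sum_{j=1}^d\sum_{i=1}^N|y_j(i)-x_j(i)|^p\qquad\text{subject to: }X\in\Phi .
$$

The choice $p=1$ gives least absolute error (LAE) regression, and $p=2$ gives least squares (LS) regression.

Sidiropoulos and Bro [1] studied the case $d=1$ for sets $\Phi$ that depend only on the *sign skeleton*, the sequence of signs of successive differences. They reduced LAE regression to a search over the input values, which dynamic programming (DP) carries out efficiently. They found LS regression less accommodating. Their applications, electrocardiograms and chromatograms, are often recorded on several channels at once. We ask how far their approach can be taken when the channels must rise and fall together.

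*Definition 1:* Let $2\le\alpha\le N$. A signal $X$ is *locally monotonic of degree $\alpha$*, or *lomo-$\alpha$*, if on every window of $\alpha$ consecutive samples either all channels are nondecreasing or all channels are nonincreasing.

This is the definition of Restrepo and Bovik [2], read in the componentwise order of $\mathbb R^d$. The method of [1] extends to it directly. It takes $O(\alpha dN^{d+1})$ operations for LAE, and a variant takes $O(\alpha dN^{2d+1})$ for LS (Proposition 1). Since the channels interact only through their directions of motion, one might hope to remove $d$ from the exponent. Our main result rules this out under standard assumptions.

The strong exponential time hypothesis (SETH) [3] states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

***Theorem 1:*** Consider LAE lomo-$\alpha$ regression for a fixed $\alpha\ge4$, or LS lomo-$\alpha$ regression for a fixed $\alpha\ge3$. The following hold even for integer inputs of magnitude $N^{O(1)}$.

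1. If $d$ is part of the input, computing a regression is NP-hard.
2. Under SETH, there are no $d\ge6$ and $\varepsilon>0$ for which a $d$-channel regression can be computed in time $O(N^{d-4-\varepsilon})$.

For LAE and $\alpha\ge4$, the exponent obtained from quantization and DP is therefore optimal under SETH up to an additive constant of five. The conditions on $\alpha$ are sharp.

***Theorem 2:*** For rational inputs, the following can be computed exactly in time polynomial in $N$, $d$, and the bit length of the entries:

1. LAE lomo-$\alpha$ regression for $\alpha\in\{2,3\}$;
2. LS lomo-2 regression;
3. LAE and LS regression with at most $P$ common peaks, as defined in Section V, where $P$ is part of the input.

For an unrestricted number of channels, this settles every degree:

| | $\alpha=2$ | $\alpha=3$ | $\alpha\ge4$ |
|---|---|---|---|
| LAE | polynomial | polynomial | NP-hard |
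| LS | polynomial | NP-hard | NP-hard |

The middle column turns the contrast between the two criteria, observed in [1], into a complexity separation for multichannel signals. Our lower bounds make no claim about a single channel.

### A. Organization

Section II expresses the regression error as a weighted count of level crossings and derives a general algorithm. Section III reviews earlier work and treats the tractable degrees. Section IV proves Theorem 1. Section V deals with oligomodal regression, and Section VI concludes.

## II. A LEVEL-CROSSING RESULT FOR REGRESSION UNDER A PARTIAL ORDER

*Gap* $i$ lies between samples $i$ and $i+1$. A *word* $w$ assigns to each gap $1,\dots,N-1$ one of the letters $\uparrow,\downarrow,=$. A channel $x$ *obeys* $w$ if $x(i+1)-x(i)$ is, respectively, nonnegative, nonpositive, or zero at each gap $i$. A signal obeys $w$ if all its channels do. We always append the boundary letters $w_0={\uparrow}$ and $w_N={\downarrow}$, which impose no constraint.

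Let $E_y(w)$ be the least error of a fit to $y$ that obeys $w$, and let $E(w)=\sum_jE_{y_j}(w)$. For a fixed word the channels are independent. Some best fit to $y$ takes its values among the entries of $y$ (LAE) or among the means of its segments (LS) [1, Lemmas 1 and 2], so DP finds it in polynomial time. The difficulty lies in choosing the word.

Put $\rho(z)=|z|^p$. For a threshold $v$ that is not an entry of $y$, define the walk

$$
W_v(i)=\sum_{i'=1}^{i}\rho'(y(i')-v),\qquad 0\le i\le N .
$$

Starting from $h=+\infty$, process $i=0,\dots,N$ by the rule

$$
h\leftarrow
\begin{cases}
\min(h,W_v(i)),& w_i={\uparrow},\\
\max(h,W_v(i)),& w_i={\downarrow},\\
h,&\text{otherwise}.
\end{cases}\tag{1}
$$

The *gain* $\Gamma_v(w)$ is the sum of all increases of $h$.

The next lemma combines two known tools: decomposition by thresholds [4], [5], and DP by clipping derivatives [6], [7]. We include a proof.

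*Lemma 1:* With $v_0=\min y$ and $v_1=\max y$,

$$
E_y(w)=\sum_i\rho(y(i)-v_0)-\int_{v_0}^{v_1}\Gamma_v(w)\,dv .
$$

*Proof:* Clipping a fit to $[v_0,v_1]$ preserves the constraints and does not increase the error. Let $g_v(A)=\sum_{i\in A}\rho'(y(i)-v)$. A fit $x$ with values in $[v_0,v_1]$ has error

$$
\sum_i\rho(y(i)-v_0)-\int_{v_0}^{v_1}g_v(\{i:x(i)>v\})\,dv .
$$

Call a set feasible if its indicator obeys $w$. If $x$ obeys $w$, all its upper level sets are feasible. Feasible sets are closed under union and intersection, so $g_v$ has a smallest feasible maximizer $A_v$. For $v<v'$,

$$
g_{v'}(A_{v'}\setminus A_v)\le g_v(A_{v'}\setminus A_v)=g_v(A_v\cup A_{v'})-g_v(A_v)\le0 .
$$

Hence $A_v\cap A_{v'}$ also maximizes $g_{v'}$, and $A_{v'}\subseteq A_v$. The fit $x=v_0+\int_{v_0}^{v_1}\mathbf 1_{A_v}\,dv$ therefore obeys $w$ and maximizes the integrand almost everywhere.

It remains to show that $g_v(A_v)=\Gamma_v(w)$. If $\xi$ is the indicator of $A$, extended by $\xi(0)=\xi(N+1)=0$, then

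$$
-g_v(A)=\sum_{i=0}^NW_v(i)\,(\xi(i+1)-\xi(i)).
$$

Let $F_0$ and $F_1$ be the least feasible partial sums whose last indicator value is $0$ and $1$, respectively. Initially $F_0=0$ and $F_1=+\infty$. The letter $\uparrow$ replaces $F_1$ by $\min(F_1,F_0+W_v(i))$. The letter $\downarrow$ replaces $F_0$ by $\min(F_0,F_1-W_v(i))$. Thus $h=F_1-F_0$ follows (1), and $F_0$ decreases by exactly the increases of $h$. ∎

A *pattern* is a string $\pi=\pi_0\cdots\pi_N$ over $\{\uparrow,\downarrow\}$. Keep only those letters of $w_0\cdots w_N$ that agree with $\pi$. Let $U_\pi(w)$ be the number of occurrences of $\uparrow\downarrow$ in the string that remains.

*Lemma 2:* Given a rational $Y$, one can compute in polynomial time a set $\Pi$ of $O(dN^2)$ patterns, rational weights $\mu_\pi>0$, and a constant $C$ such that, for every word,

$$
E(w)=C-\sum_{\pi\in\Pi}\mu_\pi U_\pi(w).\tag{2}
$$

*Proof:* Fix a channel, a threshold $v$, and a level $\ell$ different from all $W_v(i)$. Let $\pi_i={\uparrow}$ if $W_v(i)<\ell$, and $\pi_i={\downarrow}$ otherwise. In (1), an agreeing $\uparrow$ leaves $h$ below $\ell$, and an agreeing $\downarrow$ leaves it above. No other letter moves $h$ across $\ell$. So $U_\pi(w)$ counts the upward crossings of $\ell$, and its integral over $\ell$ is $\Gamma_v(w)$.

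Constant patterns contribute nothing. For any other $\pi$, let $\mu_\pi$ be the area of the set of pairs $(v,\ell)$, $v_0<v<v_1$, that produce $\pi$, summed over the channels. Lemma 1 gives (2).

For $p=2$, these sets are bounded cells in an arrangement of $N+1$ lines within a strip. For $p=1$, there are at most $N-1$ intervals of $v$ on which the walk is fixed, and each gives at most $N$ rectangles. In both cases a channel contributes $O(N^2)$ rational polygons. ∎

For a prefix $u_0\cdots u_s$ of a word, define its *profile* as the list that records, for each $\pi\in\Pi$, the letter at the last position where $u$ and $\pi$ agree. The entry is $\downarrow$ if they never agree. There could be $2^{|\Pi|}$ profiles, but without the letter $=$ there are few. The proof uses the longest-suffix idea familiar from string matching [8] and pattern-based sequence labeling [9].

*Lemma 3:* Let $\Pi$ be nonempty. For each $s$, the strings $u_0\cdots u_s$ over $\{\uparrow,\downarrow\}$ have at most $4|\Pi|$ distinct profiles.

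*Proof:* For each pattern take its last position of agreement with $u$, or $-1$ if there is none. Let $i$ be the least of these positions, let $A$ be the set of patterns attaining it, and pick $\pi^*\in A$.

On positions $i+1,\dots,s$, the string $u$ is the opposite of $\pi^*$. Consequently, $A$ consists of exactly the patterns that coincide with $\pi^*$ on those positions. A pattern outside $A$ last agrees with $u$ at the last position up to $s$ where it differs from $\pi^*$. All patterns in $A$ have the same entry. The profile is thus determined by $A$ and one letter.

Any two sets defined by a common suffix ending at $s$ are nested or disjoint. Hence there are fewer than $2|\Pi|$ choices for $A$. ∎

*Corollary 1:* Given a rational $Y$ and a finite automaton over $\{\uparrow,\downarrow\}$, one can minimize $E(w)$ over the accepted words in polynomial time, for either criterion.

*Proof:* Appending a letter at position $i$ writes that letter into the entries of all patterns that have it at position $i$. The count $U_\pi$ increases exactly when the entry of $\pi$ changes from $\uparrow$ to $\downarrow$. By (2), the task is a longest path problem in a trellis whose states are pairs of an automaton state and a profile. By Lemma 3, the reachable part of this trellis has polynomial size. ∎

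## III. LOCALLY MONOTONIC REGRESSION IN $\mathbb R^{d\times N}$

### A. Background

Local monotonicity arose in the study of signals left unchanged by the median filter; see [1], [2]. In our notation, $X$ is lomo-$\alpha$ if and only if it obeys a word in which opposite arrows at gaps $1,\dots,N-1$ are separated by at least $\alpha-2$ letters $=$. To obtain such a word, write $=$ wherever no channel moves, and the common direction elsewhere.

For $\alpha=2$, every word over $\{\uparrow,\downarrow\}$ is allowed. The constraint is empty for one channel, but for $d\ge2$ it requires consecutive samples to be comparable. Corollary 1 proves Theorem 2 for this degree.

### B. Previous Approaches

The closest earlier results known to us are the following.

- For one channel, Restrepo and Bovik [2] gave exponential algorithms, and Sidiropoulos [10] gave a linear-time DP for a fixed finite alphabet. Sidiropoulos and Bro [1] obtained exact LAE regression in $O(\alpha N^3)$ operations.
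- Demetriou and Powell [11] solved single-channel LS regression with a bounded number of turning points. Hocking *et al.* [12] and Runge *et al.* [13] developed DP for univariate signals whose upward and downward changes are governed by a graph.
- Gray *et al.* [14] proved NP-hardness of removing local extrema from imprecise terrains, where the domain is two-dimensional. Our domain is a line.

We know of no earlier lower bound for the problem of Definition 1, and of no exact algorithm for it that is polynomial in $d$.

### C. A Fixed Number of Channels

*Proposition 1:* Lomo-$\alpha$ regression takes $O(\alpha dN^{d+1})$ arithmetic operations for LAE and $O(\alpha dN^{2d+1})$ for LS.

*Proof:* Each channel can be restricted to an alphabet of at most $N$ values (LAE) or $N^2$ values (LS). The allowed words are recognized by an automaton with $O(\alpha)$ states, which stores the last arrow and the number of letters $=$ since then, capped at $\alpha-2$. Run DP over the automaton state and the vector of current values. A transition labeled by an arrow needs minima over orthants of the product alphabet. These are obtained by $d$ passes of running minima. ∎

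### D. LAE Regression of Degree Three

For $\alpha=3$, words contain the letter $=$, so Lemma 3 does not apply directly. For LAE, a parity argument removes this letter.

*Proof of Theorem 2 for $\alpha=3$:* Replacing $=$ by an arrow relaxes the constraints. It therefore suffices to consider words $w_1\cdots w_{N-1}$ in which opposite arrows are never adjacent and every $=$ has one $\uparrow$ and one $\downarrow$ as its neighbors.

For $\beta\in\{0,1\}$, form $w^\beta$ by replacing each $=$ at a position $i$ with $\downarrow$ if $i\equiv\beta\pmod2$, and with $\uparrow$ otherwise.

Since $p=1$, each walk has steps $\pm1$, and $W_v(i)\equiv i\pmod 2$. Let $\pi$ come from a level $\ell\in(m,m+1)$, where $m$ is an integer with $m\equiv\beta\pmod2$. We claim that $U_\pi(w)=U_\pi(w^\beta)$.

Suppose that a newly inserted $\uparrow$ at position $i$ agrees with $\pi$. Then $W_v(i)\le m$, and parity gives $W_v(i)\le m-1$. Hence $W_v(i\pm1)\le m$, so the neighboring $\uparrow$ of $w$ also agrees with $\pi$. Similarly, if a new $\downarrow$ agrees with $\pi$, then $W_v(i)\ge m+2$, and the neighboring $\downarrow$ agrees as well. Every new agreeing letter thus duplicates an adjacent agreeing letter, which proves the claim.

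Splitting the areas in Lemma 2 according to the parity of $m$, we get

$$
E(w)=C-\sum_{\pi\in\Pi_0}\mu^0_\pi U_\pi(w^0)-\sum_{\pi\in\Pi_1}\mu^1_\pi U_\pi(w^1).
$$

Both $w^0$ and $w^1$ consist of arrows, and both are produced from $w$ letter by letter. Proceed as in Corollary 1, with a state that holds the last two letters of $w$ and one profile for each $w^\beta$. By Lemma 3, each stage has $O(d^2N^4)$ reachable states. ∎

## IV. LOWER BOUNDS FOR LOCALLY MONOTONIC REGRESSION

Throughout this section $\alpha$ is fixed, with $\alpha\ge3$ if $p=2$ and $\alpha\ge4$ if $p=1$. We first allow real inputs and round them at the end.

### A. A Guide Channel

Let $N=(2\alpha+2)T+1$. Divide all samples but the last into $T$ *cells* of length $2\alpha+2$. Within a cell, gap $0$ precedes the first sample, and gap $i$ follows sample $i$. For $\sigma\in\{0,1\}^T$, define $w(\sigma)$ on cell $t$ as follows:

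| gaps | $0,1,2$ | $3$ | $4,\dots,\alpha$ | $\alpha+1$ | $\alpha+2,\alpha+3$ | $\alpha+4,\dots,2\alpha+1$ |
|---|---|---|---|---|---|---|
| $\sigma_t=0$ | $\uparrow$ | $\uparrow$ | $=$ | $=$ | $\downarrow$ | $=$ |
| $\sigma_t=1$ | $\uparrow$ | $=$ | $=$ | $\downarrow$ | $\downarrow$ | $=$ |

The gap before the last sample gets $\uparrow$. Every signal obeying $w(\sigma)$ is lomo-$\alpha$. We call cell $t$ *selected* if $\sigma_t=1$, and call its gap $\alpha+1$ the *key gap*.

One channel suffices to enforce this family of words and to put a price on each selection.

*Lemma 4:* Given prices $c_t>0$ and a number $B>0$, there is a *guide channel* $y$ with the following properties.

1. $E_y(w(\sigma))=C+\sum_tc_t\sigma_t$, where $C=T\max_tc_t$.
2. Every lomo-$\alpha$ signal whose error on the guide channel is less than $(B/2)^p$ obeys some $w(\sigma)$.

*Proof:* Put $\gamma=1$ for $p=1$ and $\gamma=(\alpha-2)/(\alpha-1)$ for $p=2$. Define $b,a_t>0$ by $\gamma b^p=\max_tc_t$ and $\gamma a_t^p=\gamma b^p+c_t$. Then $b\le a_t\le2b$.

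Start with $y(1)=0$. In cell $t$, let $y$ rise by $B$ at gaps $0,1,2$ and by $a_t$ at gap $3$. Let it fall by $b$ at the key gap and by $B$ at gaps $\alpha+2,\alpha+3$. It is flat at the other gaps of the cell, and it rises by $B$ before the last sample.

If $\sigma_t=1$, samples $3,\dots,\alpha+1$ must share a value, at a least cost of $\gamma a_t^p$. If $\sigma_t=0$, samples $4,\dots,\alpha+2$ must share a value, at a least cost of $\gamma b^p$. For LAE, the shared value can be the top value of the cell. For LS, it lies below the top by $a_t/(\alpha-1)\le b$ or by $b/(\alpha-1)\le a_t$, respectively. Leaving all other samples unchanged therefore obeys $w(\sigma)$. This proves the first claim.

Under the hypothesis of the second claim, each step of size $B$ remains a strict step in the same direction. Every window containing such a step has that direction in all channels. Thus gaps $0,\dots,\alpha$ are nondecreasing, gaps $4,\dots,2\alpha+1$ are nonincreasing, and gaps $\alpha+4,\dots,2\alpha+2$ are nondecreasing. Finally, gaps $3,\dots,\alpha+1$ form one window. So either gap $3$ or the key gap is flat in all channels. ∎

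### B. Tests and Links

Fix $n\ge2$. A *layer* is a group of $n$ consecutive cells, ranked $1,\dots,n$ from left to right. We use two kinds of *blocks* of consecutive cells.

- A *test block* has a middle part of $Q$ cells and $L\ge2\alpha$ cells on each side. A set $S$ of middle cells is specified.
- A *link block* has two specified disjoint layers, neither of which meets its first or last $2\alpha$ cells.

*Lemma 5:* Given disjoint blocks of one kind, there is a channel $y$ with entries of magnitude $N^{O(1)}$ such that $E_y(w(\sigma))$ is a constant plus one cost for each block, as follows.

1. The cost of a test block depends only on the selections in $S$. It is $1$ if no cell of $S$ is selected, and it lies in $[0,Q/L]$ otherwise.
2. Suppose that exactly one cell is selected in each specified layer of a link block, with ranks $a$ and $b$. Then its cost is $\varphi(a)+\psi(b)+\delta(a,b)$, where $\delta(a,a)=0$ and $\delta(a,b)\ge1/2$ for $a\ne b$.

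A link ignores the selections made between its two layers. This is what allows links on different channels to overlap in time. We prove the lemma separately for the two criteria.

### C. The LS Case

*Proof of Lemma 5 for $p=2$:* We first show that any set $Z$ of gaps can be forced flat in one channel.

Give gaps $0,\dots,3$ of each cell, and the gap before the last sample, the direction $+1$. Give all other gaps the direction $-1$. Whatever $\sigma$ is, a fit obeying $w(\sigma)$ can move at a gap only in that gap's direction.

Let $\zeta\in\mathbb R^N$ have as its $i$th partial sum the direction of gap $i$ if $i\in Z$, and zero otherwise. In particular, its total sum is zero. For a *target* $z\in\mathbb R^N$, put $y=z+M\zeta$ with $M>N(\max z-\min z)$. For every $x$ obeying $w(\sigma)$, summation by parts gives

$$
\|x-y\|_2^2=\|x-z\|_2^2+2M\sum_{i\in Z}|x(i+1)-x(i)|+C,\tag{3}
$$

where $C$ is independent of $x$ and $\sigma$.

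By clipping, the minimizer of (3) lies in $[\min z,\max z]$. Suppose that it jumps at some $i\in Z$. Shift all later samples slightly so as to shrink this jump. The constraints still hold. The first term grows at a rate of at most $2N(\max z-\min z)$, while the second falls at rate $2M$, a contradiction. Hence $E_y(w(\sigma))-C$ is the least error for the target $z$ with all gaps in $Z$ flat.

Let $Z$ contain every gap except the block boundaries and the key gaps of the specified cells. The block boundaries carry $\uparrow$ and cut the samples into intervals. Outside the blocks, take a constant target. After the targets below have been chosen, add constants to successive intervals so that their ranges are disjoint and increasing. The intervals can then be fitted independently. Within a block, the fit can only jump downward, and only at the key gaps of specified cells that are selected.

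*Test blocks.* Let $m=(2\alpha+2)L$ and $\lambda=(2m)^{-1/2}$. The target is $\lambda$ on the first $m$ samples, $-\lambda$ on the last $m$, and zero between them. If nothing in $S$ is selected, the fit is constant and the error is $1$. Otherwise the segment means are nonincreasing, so they form the best fit. If the first and last segments have lengths $m_1$ and $m_2$, the error is

$$
1-\frac m2\Big(\frac1{m_1}+\frac1{m_2}\Big).
$$

Since $m\le m_1,m_2\le m(1+Q/L)$, this lies in $[0,Q/L]$.

*Link blocks.* Choose a cell boundary $f$ between the two layers. Choose the target so that, for each $a$, it has mean $a$ from the key gap of rank $a$ in the first layer to $f$, and also from $f$ to the key gap of rank $a$ in the second layer. These conditions prescribe partial sums at distinct gaps, and entries of magnitude at most $N^2$ meet them. Then add $4N^3$ to the first sample of the block and subtract $4N^3$ from the last.

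With ranks $a$ and $b$ selected, the three segment means are decreasing, so they form the best fit. Split the middle segment at $f$ into parts of lengths $m_1,m_2\ge1$. Its error is the sum of the errors of these parts about their own means, plus

$$
\delta(a,b)=\frac{m_1m_2}{m_1+m_2}(a-b)^2 .
$$

Every other term depends on $a$ alone or on $b$ alone. ∎

### D. The LAE Case

Large entries cannot force a gap flat here, because the slope of the loss is bounded. We work with recursion (1) instead.

*Proof of Lemma 5 for $p=1$:* Put $r=1$ for test blocks and $r=n$ for link blocks. Set the last sample to $0$. Each cell has the form

$$
\big(0,\ r,\ \underbrace{0,\dots,0}_{\alpha-2},\ u,\ 0,\ u',\ \underbrace{r,\dots,r}_{\alpha-1}\big),\qquad u,u'\in\{0,\dots,r\}.
$$

Fix a noninteger threshold $v\in(0,r)$. In each cell, measure the walk and the variable $h$ relative to the value of the walk at gap $\alpha$. Write $e$ for the relative value of $h$.

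At gaps $0,1,2,3$, the walk has relative values $\alpha-2,\alpha-3,\alpha-2,\alpha-3$. So the upward gaps replace $e$ by $\min(e,\alpha-3)$, whether or not the cell is selected. The rest depends on which of $u,u'$ exceed $v$:

| type | above $v$ | walk at gaps $\alpha+1,\alpha+2,\alpha+3$ | effect of the downward gaps | change of $e$ on entering the next cell |
|---|---|---|---|---|
| plain | $u'$ only | $-1,-2,-1$ | $e\leftarrow\max(e,-1)$ | $0$ |
| sensing | $u$ only | $1,0,-1$ | $e\leftarrow\max(e,\sigma_t)$ | $0$ |
| rising | both | $1,0,1$ | $e\leftarrow\max(e,1)$ | $-2$ |
| falling | neither | $-1,-2,-3$ | $e\leftarrow\max(e,\sigma_t-2)$ | $+2$ |

Gain arises only in the fourth column; the fifth is a change of reference. By induction, $e\ge-1$ on entering every cell. Hence plain and falling cells never produce gain.

A *reset* consists of $\alpha$ cells with $(u,u')=(0,0)$ followed by $\alpha$ cells with $(u,u')=(r,r)$. Its falling cells bring every incoming value to $e=\alpha-1$ without gain. Its rising cells then bring $e$ to $-1$ with a fixed gain. Put a reset at each end of every block. Give every cell not otherwise specified the values $(u,u')=(0,r)$, which make it plain.

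Suppose that, between the two resets of a block, all rising cells precede all sensing cells, and all falling cells come after both. Plain cells may occur anywhere. Each rising cell starts and ends at $e=-1$ and gains $2$. Among the sensing cells, $e$ is the maximum of $-1$ and the bits $\sigma_t$ sensed so far. The upward gaps preserve this value because $\alpha-3\ge1$; this is where $\alpha\ge4$ is needed. The gain of the block is therefore

$$
C_v+\mathbf 1\{\text{some sensing cell is selected}\},\tag{4}
$$

with $C_v$ independent of $\sigma$. Nothing after the last reset depends on $\sigma$.

*Test blocks.* Give the cells of $S$ the values $(u,u')=(1,0)$. By (4) and Lemma 1, the cost is, up to a constant, $1$ if none of them is selected and $0$ otherwise.

*Link blocks.* Give rank $a$ of the first layer the values $(n,n-a)$, and rank $b$ of the second layer the values $(n-b,0)$. At threshold $v$, the first layer consists of rising cells followed by sensing cells. The second consists of sensing cells followed by falling cells. So (4) applies.

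If ranks $a$ and $b$ are selected, neither is sensing exactly when $n-b<v<n-a$. By Lemma 1, the cost is, up to a constant,

$$
\max(b-a,0)=-\frac a2+\frac b2+\frac{|a-b|}2 ,
$$

which has the required form. ∎

### E. Proof of Theorem 1

We use the split-and-list method of [15], [16]. Take a CNF formula with $\nu$ variables and $D$ clauses. Split the variables into $k$ equal groups, adding dummy variables if necessary. Each group has $n=2^{\lceil\nu/k\rceil}$ assignments.

*Layout.* A *slot* is a layer with $8n+2\alpha$ further cells on each side. A *round* consists of $k$ consecutive slots, occupying $Q$ cells in all, with $4DQ$ further cells on each side. The signal has one round for each clause, so $N=O(kD^2n)$. In the $j$th slot of a round, the cell of rank $a$ stands for the $a$th assignment of group $j$. Number the slots $1,\dots,kD$.

Call $\sigma$ *proper* if it selects exactly one cell in each layer and no other cell.

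*Channels.* We use $d=k+4$ channels.

- There are $k+1$ *link channels*. For each $s\le k(D-1)$, form a link block from the start of slot $s$ to the end of slot $s+k$, specifying the layers of these two slots. Put it on channel $s\bmod(k+1)$. Blocks on the same channel are disjoint.
- On the *clause channel*, each round is a test block. Its set $S$ consists of the layer cells whose partial assignments satisfy the round's clause.
- On the *choice channel*, each slot is a test block whose set $S$ is its layer. Multiply this channel by $K^{1/p}$, with $K$ defined below.
- The last channel is the guide.

*Prices.* For a layer cell $t$, let $f_t\in[0,1/8]$ be the unscaled cost of its slot on the choice channel when $t$ alone is selected in that layer. Let $g_t$ be the sum of the at most two link terms $\varphi,\psi$ that belong to $t$.

Let $R(\sigma)$ be the total error of the link and clause channels, minus the sum of $g_t$ over the selected layer cells. Choose $H=N^{O(1)}$, $H\ge1$, that bounds every $|R(\sigma)|$ and every $|g_t|$, and put $K=16H$. Give each layer cell the price

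$$
c_t=K(1/2-f_t)-g_t>0,
$$

and every other cell the price $K$.

By Lemma 4, $E(w(0))$ does not depend on $B$. Choose $B=N^{O(1)}$ with $(B/2)^p>E(w(0))+1$. Every feasible signal whose error is within $1$ of the optimum then obeys some $w(\sigma)$.

*Correctness.* We have

$$
E(w(\sigma))=\text{constant}+K\Lambda(\sigma)+R(\sigma),
$$

where $\Lambda$ is the following sum. Each slot contributes its test cost, plus $1/2-f_t$ for every selected cell $t$ of its layer. Each selected cell outside the layers contributes $1$.

A slot thus contributes $1$ if its layer has no selection, exactly $1/2$ if it has one, and at least $3/4$ if it has more. Hence every improper $\sigma$ costs at least $K/4-2H\ge2$ more than every proper one.

For proper $\sigma$, the terms $\varphi$ and $\psi$ cancel against the $g_t$. Therefore

$$
E(w(\sigma))=C_0+\sum_{\text{links}}\delta+\sum_{\text{rounds}}(\text{cost on the clause channel}),
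$$

with $C_0$ independent of $\sigma$. If all rounds select the same assignment and it satisfies the formula, this is at most $C_0+D/(4D)=C_0+1/4$. Otherwise some link costs at least $1/2$ or some round costs $1$, and the error is at least $C_0+1/2$.

Suppose that the formula is satisfiable, and let $X$ be feasible with error within $1/8$ of the optimum. Read off a $\sigma$ such that $X$ obeys $w(\sigma)$. Then $E(w(\sigma))$ is also within $1/8$ of the optimum. So $\sigma$ is proper, has error below $C_0+1/2$, and encodes a satisfying assignment. Checking the assignment read from $X$ therefore decides satisfiability.

*Rounding and running time.* All entries have magnitude $N^{O(1)}$, and each channel of a regression lies within the range of its data. Round the entries to multiples of $N^{-c}$, for a sufficiently large integer constant $c$. This changes the error of every signal of that magnitude by less than $1/16$. A regression of the rounded input is therefore within $1/8$ of optimal for the original input. Multiplying by $N^c$ makes the input integral.

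The numbers $f_t$ and $g_t$ follow from the formulas above and from prefix sums of the targets and their squares. The construction thus takes time $N\cdot\mathrm{poly}(\nu,D)$.

For the first claim of the theorem, take $k=\nu$ and $n=2$. The reduction is then polynomial.

For the second, fix $k=d-4\ge2$, and assume without loss of generality that $\varepsilon<1$. For a $q$-CNF formula, $D=O(\nu^q)$, so $N\le2^{\nu/k}\,\mathrm{poly}(\nu)$. An $O(N^{k-\varepsilon})$ algorithm would decide satisfiability in time $2^{(1-\varepsilon/k)\nu}\,\mathrm{poly}(\nu)$ for every $q$, contradicting SETH. ∎

## V. OLIGOMODAL REGRESSION IN $\mathbb R^{d\times N}$

*Definition 2:* A signal has *at most $P$ common peaks* if it obeys a word over $\{\uparrow,\downarrow\}$ such that $w_0\cdots w_N$ contains $\uparrow\downarrow$ at most $P$ times.

As noted in [1, Sec. VII-C], fixing the peaks and valleys does not split an LS fit into independent monotone regressions. For one channel, the optimal turning points nevertheless admit such a split [11]. With several channels, a common turning point need not be optimal for any individual channel. A constant run in one channel can then extend across many turning points. The profiles of Section II account for all such runs at once.

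*Proof of Theorem 2, part 3:* We may assume $P\le N$. An automaton with $O(P)$ states recognizes the words of Definition 2 by storing the last letter and counting peaks. Apply Corollary 1. ∎

*Remark 1:* The same proof covers any further condition on the turning points that an automaton of polynomial size can check, such as a minimum spacing. Thus the hardness in Theorem 1 comes from the plateau required at each turn, and not from the spacing of the turns.

## VI. CONCLUSION

With an unrestricted number of channels, locally monotonic regression in the componentwise order becomes NP-hard at degree three for LS and at degree four for LAE. Below these degrees it is polynomial. In the hard cases, SETH forces the exponent of $N$ to be at least $d-4$ for every $d\ge6$.

The exact exponents remain open. Under SETH, they lie between $d-4$ and $d+1$ for LAE, and between $d-4$ and $2d+1$ for LS. The algorithms of Theorem 2 have high polynomial degree, and faster versions would be needed for long recordings.
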